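# Eliminating Snares with Few Exits

Claude

*Autonomous unpublished manuscript*

**Abstract.** A snare in a mean-payoff game is a subgame that Max wins unless Min leaves it. Fearnley observed that a cycle with a single escape can be removed without looking at the surrounding game. We ask whether snares with several ways out can also be removed. We show that a snare with $n$ vertices, whose outgoing edges lead to $k$ vertices, and which contains no dominion, can be replaced by an acyclic game with $c_k n^{O(k)}$ edges, where $c_k$ depends only on $k$. The replacement preserves the 0-mean partition of every game that contains the snare. The bound does not depend on the weights, and for fixed $k$ the replacement can be computed in polynomial time. The proof combines the recent polynomial time algorithm for mean-payoff games with a new simulation: every monotone, additively homogeneous integer function of a fixed number of variables that has small Boolean circuits is computed exactly, on a range of exponential width, by a small acyclic game. The simulation also shows that it is coNP-hard to decide whether an edge of a two-escape snare can be ignored in all surrounding games.

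## 1 Introduction

A mean-payoff game is played by two players, Max and Min, who move a token around a finite weighted graph forever. Max wins if the long-run average of the weights is positive. The basic task is to find the 0-mean partition, which says who wins from each vertex. Parity games and model checking for the modal $\mu$-calculus both reduce to this task. Its complexity was open for decades, until a polynomial time algorithm was recently given by OpenAI. Comin [3] gives an account with explicit bounds.

The difficulty of these games lies in their cycles, since an acyclic game is solved by backward induction. Fearnley [6] introduced *snares* to describe how cycles affect strategy improvement. A snare is a subgame that Max wins as long as Min stays inside it, and the edges by which Min can leave are its *escapes*. He proposed algorithms that remember the snares they have met. Friedmann [8] later showed that such algorithms can still take superpolynomial time.

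Fearnley also made a remark that points in another direction. His simplest snare, a positive cycle with one escape, does not need to be remembered at all. Min must take the escape in order to win, so her other edge can be deleted, whatever game surrounds the cycle. He notes that this fails when there are several escapes. We ask whether such snares can still be removed if we allow more than deletion. Is there a small acyclic game that can stand in for a given snare in every surrounding game?

Large replacements are easy to find. One can unfold the snare until a vertex repeats [5], or list the outcomes of all strategies, as in the normal form of a min-max function [9] and the semantics of open games of Watanabe et al. [16]. These objects can be exponential in the number of vertices. One can also unroll value iteration [2, 17], which gives a size proportional to the weights. We know of no earlier polynomial bound, even for two escapes. A polynomial time algorithm does not supply one by itself. An algorithm may branch, subtract, and read the bits of its input, whereas an acyclic game only takes maxima and minima and adds constants.

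**Our contributions.** The *exits* of a snare are the vertices outside it to which its edges lead, whichever player owns those edges. We show that a snare with $n$ vertices and $k$ exits has an acyclic replacement of size $c_kn^{O(k)}$, provided that it contains no dominion, that is, no region where Max can both trap Min and win (Theorem 17). The bound is independent of the weights. The theorem extends to all subgames with $k$ exits, if two self-loops are allowed to represent the dominions of the two players. The replacement preserves the winner of each vertex, but it need not preserve the mean payoff.

The main step is to find out what acyclic games can compute. Their values are monotone in the values at the exits, and they commute with adding a constant to all exits. We show that, for a fixed number of exits and on a bounded range, these are the only restrictions: an integer function with these two properties has an acyclic game whose size is polynomial in its Boolean circuit size and in the bit length of the range (Theorem 15). As a consequence, it is coNP-hard to recognize the edges that can be ignored in a snare with two escapes (Theorem 18).

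Several ingredients are borrowed. Simulating negation near a hyperplane is the idea behind Berkowitz's theorem on slice functions [1]. Folding space by reflections is used in the theory of neural networks [12], including for root lattices [4]. Our gluing formula is related to Ovchinnikov's max-min representation [13], and we remove the dependence on the weights by the method of Frank and Tardos [7]. The closest result to our simulation is the fan-in reduction of Hrubeš and Pudlák [10] for monotone real circuits, whose cost also has an exponent linear in the number of arguments. Their circuits may use any monotone function of two variables as a gate, and so can magnify small differences. The gates of an acyclic game cannot.

## 2 Preliminaries

A mean-payoff game is a finite directed graph $(V,E)$ without dead ends, a partition of $V$ into $V_{\rm Max}$ and $V_{\rm Min}$, and weights $w:V\to\mathbb Z$. The owner of the current vertex picks the next edge. Max *wins* from $v$ if he can force the lower limit of the average weight to be positive, and otherwise Min wins. Each player has one positional strategy that wins from all of that player's winning vertices [5].

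A *potential* is a function $q:V\to\mathbb Z\cup\{\infty\}$ such that

$$q(v)\ge w(v)+\max_{(v,u)\in E}q(u)\ \ (v\in V_{\rm Max}),\qquad q(v)\ge w(v)+\min_{(v,u)\in E}q(u)\ \ (v\in V_{\rm Min}).\tag{1}$$

The following fact is standard; see [2].

**Proposition 1.** *Min wins from $v$ if and only if some potential is finite at $v$.*

Indeed, if $q(v)$ is finite and Min always minimizes $q$, then every cycle that is closed has weight at most $0$. Conversely, fix a positional winning strategy for Min. On her winning set, let $q(u)$ be the largest weight of a finite, possibly empty, path from $u$ that follows it, and let $q=\infty$ elsewhere.

We use two algorithms as black boxes.

**Theorem 2 (OpenAI; see [3, Theorem 1]).** *The winner of every vertex of a mean-payoff game with weights written in binary can be found in deterministic polynomial time.*

**Theorem 3 ([11]).** *Given $\alpha\in\mathbb Q^n$ and a rational $0<\varepsilon<1$, one can find in polynomial time $p\in\mathbb Z^n$ and an integer $1\le q\le 2^{n^2}\varepsilon^{-n}$ such that $|q\alpha_i-p_i|\le\varepsilon$ for all $i$.*

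For a vector $x$ we write $\|x\|=\max_i|x_i|$ and $\operatorname{osc}(x)=\max_i x_i-\min_i x_i$, and we write $\bar x$ for the mean of its coordinates. The all-ones vector is $\mathbf 1$, and the $i$-th unit vector is $\mathbf 1_i$. A function $f:\mathbb R^k\to\mathbb R$ is *topical* if it is monotone and $f(x+t\mathbf 1)=f(x)+t$ for all $t$. The same definition, with integer $t$, applies to functions $\mathbb Z^k\to\mathbb Z$. A topical function satisfies

$$\min_i(x_i-y_i)\le f(x)-f(y)\le\max_i(x_i-y_i).\tag{2}$$

Constants hidden by $O_k$ depend only on $k$, and those hidden by $O$ are absolute.

## 3 Snares As Functions

We begin by making precise what it means for one subgame to stand in for another, and we reduce this to the equality of two functions.

**Definition 4 (Gadget).** A *gadget* consists of a set $W$ of vertices with owners and weights, $k\ge1$ further vertices called *exits*, and edges that start in $W$, at least one at each vertex of $W$. Some vertices of $W$, by default all of them, are *entries*. The *size* of the gadget is its number of edges.

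A *context* completes a gadget to a game. It gives the exits owners and weights, and it adds vertices and edges, where new edges start outside $W$ and enter $W$ only at entries. Two gadgets with matched entries and exits are *equivalent* if, in every context, they give the same winner at each entry and at each vertex outside the gadget.

A positional strategy of Min in a gadget is *safe* if every cycle in $W$ that follows it has weight at most $0$. A strategy of Max is safe if every such cycle has positive weight. A gadget is *proper* if both players have a safe strategy. A gadget without cycles is called a *network*.

A snare $(W,\chi)$ in the sense of [6] is a set $W$ together with a strategy $\chi$ for Max that wins everywhere in the subgame induced by $W$. It is a gadget whose exits are the outside endpoints of the edges that leave $W$, and $\chi$ is safe. If $W$ contains no dominion of Max, then Min wins everywhere once all exits are made winning for her, and so the gadget is proper. If only Min can leave $W$, then $k$ is at most the number of escapes. The retreat edges used in strategy improvement all lead to one sink, so they add only one exit.

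**Definition 5 (Exit Function).** For a vertex $v$ of a proper gadget and $x\in(\mathbb R\cup\{\infty\})^k$, let

$$f_v(x)=\min_\tau\ \max_P\ \bigl(w(P)+x_{\operatorname{exit}(P)}\bigr).\tag{3}$$

Here $\tau$ ranges over the safe strategies of Min, $P$ ranges over the simple paths from $v$ to an exit that follow $\tau$, and $w(P)$ is the total weight of the vertices of $P$ in $W$.

Such a path always exists, because two safe strategies played against each other cannot close a cycle. Hence $f_v$ is a topical function on $\mathbb R^k$.

**Proposition 6.** *The following hold for proper gadgets.*

*(a) If the exits are given values $x\in(\mathbb Z\cup\{\infty\})^k$, then $(f_v(x))_{v\in W}$ is the least solution of (1) on $W$.*

*(b) Two gadgets are equivalent if and only if matched entries have the same exit function on $\mathbb Z^k$.*

*(c) For rational $x$, the number $f_v(x)$ can be computed in polynomial time.*

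By (a), a network is a circuit. Its inputs are the values at the exits, and each vertex is a gate that takes a maximum or a minimum and then adds a constant.

With one exit, every exit function has the form $x+c$, so one edge per entry suffices. Two exits are already very different. Proposition 9 below gives a network of size $O(L)$ that computes $\lfloor(x_1+x_2)/2\rfloor$ for all integers with $|x_1-x_2|\le2^L$. Writing this function as a minimum of maxima, as in (3), takes a separate term for each of the $2^L$ points in that range with $x_1+x_2=1$. So we cannot hope to succeed by pruning (3).

## 4 Computing With Networks

This section shows that a network can carry out Boolean computations, provided that its input is known to lie close to a point of a sparse lattice. It is convenient to allow rational weights, which can be removed afterwards.

**Proposition 7.** *Suppose that a network with weights in $\frac1D\mathbb Z$ computes $g$. Then a network with integer weights, at most $D$ times as large, computes $\lfloor g\rfloor$ on integer inputs.*

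A network has no constant gates, because every gate is topical. We therefore represent a bit by comparing gates with the mean of the input $x$.

**Definition 8 (Signal).** A pair of gates $(\theta,\theta')$ is a *signal of strength $\Gamma$* for the bit $1$ if $\theta\ge\bar x+\Gamma$ and $\theta'\le\bar x-\Gamma$. It is a signal of strength $\Gamma$ for the bit $0$ if the same holds with the two gates exchanged.

Exchanging the gates negates a signal. The conjunction of two signals is the minimum of their first gates paired with the maximum of their second gates. So a Boolean circuit can be simulated on signals, with a constant factor overhead and no loss of strength.

To obtain signals in the first place we use the lattice $\Lambda=\{z\in\mathbb Z^d:\sum_iz_i=0\}$, where $d\ge2$ is the number of inputs. We define

$$T_\omega(x)=\max_{z\in\Lambda}\min_i\,(x_i-\omega z_i),\qquad B_\rho(c)=\{x:\operatorname{osc}(x-c)\le\rho\}.$$

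We call $B_\rho(c)$ the *block* with centre $c$ and radius $\rho$.

**Proposition 9.** *There is a network of size $O_d(L)$, whose weights are multiples of $\omega$, that computes $T_\omega(x)$ whenever $\operatorname{osc}(x)\le2^L\omega$.*

**Proposition 10.** *Let $0\le\rho<\omega/2$ and $L\ge2$, and let $\alpha\in\mathbb Q^d$ have coordinate sum $0$. There is a network of size $O_d(1)L^{O(d)}$ with the following property. If $x\in B_\rho(c)$, where $c=\alpha+\omega z$ with $z\in\Lambda$ and $\|z\|\le2^L$, then it outputs the coordinates of $x-c$, and signals of strength $\omega/2-\rho$ for the bits of $z$. Its weights are integer combinations of $\omega/2$, $\rho$ and the $\alpha_i$.*

We also need to turn signals back into numbers. Binary notation would make the size depend on the weights, so we use a notation that can skip unused orders of magnitude. From now on $K=k!$.

**Definition 11 (Number System).** A *number system with gap $\Delta$* consists of positive integers $\mu_1,\dots,\mu_r$ and $Z_1,\dots,Z_r$ such that the sums $\rho_j=\sum_{m>j}\mu_mZ_m$ satisfy $\rho_j\le\mu_j/\Delta$ for $1\le j\le r$. A *numeral of height $H$* is a tuple of digits $\delta_j\in\frac1K\mathbb Z$ with $|\delta_j|\le HZ_j$. It stands for the number $\delta=\sum_j\mu_j\delta_j$. We put $\ell=2+\lceil\log_2\max_jZ_j\rceil$.

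A numeral of height $O_k(1)$ takes $O_k(r\ell)$ bits, however large the $\mu_j$ are. If $\Delta\ge2KH$, then the first nonzero term $\mu_j|\delta_j|$ is at least twice the sum of all later ones. In that case

$$\delta\text{ has the sign of its first nonzero digit},\qquad\sum_j\mu_j|\delta_j|\le3|\delta|.\tag{4}$$

**Proposition 12.** *Let $H=O_k(1)$ and $\Delta\ge2KH$. There is a network of size $O_k(r\ell)$ that takes a gate $g$ and signals for a numeral $\delta$ of height $H$, and outputs $g+\delta$ whenever the signals have strength at least $|g-\bar x|+3|\delta|$.*

## 5 From Circuits To Networks

We now build a network for a topical function $f$ out of a Boolean circuit for it.

Signals can only steer a gate that is close to $\bar x$, and $f(x)$ may be far from $\bar x$. We therefore work with $f(x)-f(c)$ on the block $B_\lambda(c)$, where $c\in\lambda\Lambda$. By (2), this number is within $\lambda$ of $\bar x$. We colour the blocks of radius $\lambda$ periodically with $O_k(1)$ colours, and one gate serves all blocks of one colour. We start with tiny blocks and double the radius until a single block covers the whole range.

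A block of radius $2\lambda$ is covered by a bounded number of blocks of radius $\lambda$. On each of them Proposition 12 can correct the additive constant. The difficulty is to choose between the resulting gates, each of which is meaningless outside its own block. Signals cannot make this choice, because they would have to jump at the boundary of a block. The next proposition makes it by evaluating the function itself on the walls of the blocks.

**Proposition 13.** *Let $h:\mathbb R^d\to\mathbb R$ be monotone, and let $\mathcal E$ be a finite set of points such that $x\in\bigcup_{e\in\mathcal E}B_\lambda(e)$. Let $H_e$ be numbers with $H_e=h(x)$ whenever $x\in B_\lambda(e)$. For $i\ne i'$, let $x^{e,i,i'}$ be $x$ with coordinate $i'$ replaced by $x_i+e_{i'}-e_i+\lambda$. Then*

$$h(x)=\max_{e\in\mathcal E}\ \min\Bigl(H_e,\ \min_{i\ne i'}h(x^{e,i,i'})\Bigr).$$

Each wall term depends on only $d-1$ of the variables, so we can use induction on the dimension. The gates for the smaller blocks are shared, and only the wall terms need new copies. This gives the following theorem.

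**Theorem 14.** *For every $k$ there are integers $C$ and $\Delta\ge4K(C+1)$ with the following property. Take a number system with gap $\Delta$, a topical function $f:\mathbb R^k\to\mathbb R$, and a Boolean circuit of size $s$ that maps every vector $a$ of $k$ numerals of height $C$ to a numeral of height $C+1$ for $f(a)$. Then there is a network of size $O_k(1)\,s\,(r\ell)^{O(k)}$, with weights in $\frac1{2K}\mathbb Z$, that agrees with $f$ at every point*

$$t\mathbf 1+\sum_j\mu_jx^{(j)}\qquad\text{with } t\in\mathbb R,\ x^{(j)}\in\mathbb Z^k,\ \operatorname{osc}(x^{(j)})\le Z_j.$$

*For fixed $k$ it can be constructed in polynomial time from the circuit and the number system.*

The case of a single digit is the simulation described in the introduction.

**Theorem 15.** *Let $f:\mathbb Z^k\to\mathbb Z$ be topical with $f(0)=0$, and let $N\ge4$ be an integer. Suppose that a Boolean circuit of size $s$ computes $f(x)$ for $\|x\|\le CN$, where $C$ is the constant of Theorem 14. Then a network with integer weights and size $O_k(1)\,s\,(\log N)^{O(k)}$ computes $f(x)$ for all $x\in\mathbb Z^k$ with $\operatorname{osc}(x)\le N$. For fixed $k$ it can be constructed in polynomial time.*

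## 6 Eliminating Snares

To apply Theorem 14 to an exit function, we need a number system in which the weights of the snare have short numerals. The following is an integer version of the decomposition of Frank and Tardos [7].

**Proposition 16.** *Given a nonzero $w\in\mathbb Z^n$ and a positive integer $\Delta$, one can find in polynomial time a number system with gap $\Delta$, and nonzero vectors $p^{(j)}\in\mathbb Z^n$, such that*

$$w=\sum_j\mu_jp^{(j)},\qquad Z_j=12n\|p^{(j)}\|,\qquad r\le n+1,\qquad\ell=O(n^2+n\log\Delta).$$

By (4), every comparison in (3) is decided by the digits alone. Theorem 2 therefore gives a Boolean circuit for the exit function whose size is polynomial in $n$. The network that results is only promised to be correct on a sparse set of inputs. This is enough, because the set contains all corners of the exit function within a bounded range, and monotonicity forces the values between them. Finally, an arbitrary input is reduced to at most $2^k$ inputs in that range.

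**Theorem 17.** *Every proper gadget with $n$ vertices and $k$ exits is equivalent to a network with integer weights and size $O_k(1)\,n^{O(k)}$. In particular, this holds for every snare that contains no dominion. An arbitrary gadget is equivalent, within the same bound, to a gadget whose only cycles are at most two self-loops. For fixed $k$ the replacement can be computed in time polynomial in the binary length of the gadget.*

## 7 Comparison With Deleting Edges

The simplification in [6] deletes an edge, whereas ours builds a new gadget. It is natural to try deletion first and to remove the edges that are never needed. For proper gadgets with one exit, Proposition 6 lets us test equivalence in polynomial time by comparing constants. With two exits a snare can contain an arbitrary circuit, and the test becomes hard.

**Theorem 18.** *It is coNP-complete to decide whether two proper gadgets with two exits are equivalent. Hardness holds even when the first is a snare whose only outgoing edges are two escapes, and the second is obtained from it by deleting one internal edge of Min.*

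Thus all cycles of a proper two-exit snare can be removed in polynomial time, although, unless P = NP, one cannot decide in polynomial time whether a given edge of it matters.

## 8 Conclusions and Further Work

For a fixed number of exits, cycles make a proper gadget at most polynomially more succinct, however large its weights are. Our construction simulates a complete game solver, so it is a statement about the structure of snares and not a practical way to solve games.

The main question left open is whether the exponent has to grow with $k$, or whether size $O_k(1)\,n^{O(1)}$ is possible. We prove no lower bound for snares. In Theorem 15, some superpolynomial dependence on $k$ is unavoidable. Tardos's monotone Boolean function [15] extends, by applying it at every threshold, to a topical function with small circuits. A network for it is a monotone real circuit, to which Pudlák's lower bound [14] applies.

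It would also be interesting to have a construction for two exits that works directly on the graph of the snare, and that gives a polynomial of small degree.

## A Proofs for Section 3

### A.1 Proof of Proposition 6

(a) For a safe $\tau$, let $f^\tau_v$ be the inner maximum in (3). Deleting a cycle from a path that follows $\tau$ does not decrease its weight, so $f_v^\tau$ is also the maximum over paths that need not be simple. Hence $f^\tau$ solves (1). A pointwise minimum of solutions is a solution, so $f$ solves (1).

Now let $q$ be any solution. Let $\tau$ minimize $q$ at the Min vertices where $q$ is finite, and follow a fixed safe strategy elsewhere. If an edge $(u,u')$ follows $\tau$ and $q(u)$ is finite, then $q(u)\ge w(u)+q(u')$. So on a cycle that follows $\tau$, either $q$ is finite throughout or it is infinite throughout. In both cases the cycle has weight at most $0$, and thus $\tau$ is safe. Summing along paths gives $q(v)\ge f^\tau_v(x)\ge f_v(x)$.

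(b) Suppose that the exit functions agree on $\mathbb Z^k$. Letting coordinates tend to infinity shows that they agree on $(\mathbb Z\cup\{\infty\})^k$. Take a context and a potential $q$ for the game with the first gadget. Keep $q$ outside the gadget, and fill the second gadget with its least solution for the same exit values. By (a), the values at the entries do not increase, so the result is a potential. By symmetry and Proposition 1, the winners agree.

For the converse, take an entry $v$, a vector $x\in\mathbb Z^k$ and an integer $t$. Consider the context in which exit $i$ has weight $x_i-t$ and a single edge, which leads to $v$. If a potential $q$ is finite at $v$, then (a) gives

$$q(v)\ge f_v\bigl(x+(q(v)-t)\mathbf 1\bigr)=f_v(x)+q(v)-t,$$

and so $f_v(x)\le t$. If $f_v(x)\le t$, then the values $x$ at the exits and $f_u(x)$ at $u\in W$ form a finite potential. Thus Min wins from $v$ in this context exactly when $f_v(x)\le t$, and the winners determine $f_v$.

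(c) Multiply $x$ and the weights by a common denominator. Then find $f_v(x)$ by binary search on $t$, using the context above and Theorem 2. ∎

## B Proofs for Section 4

### B.1 Proof of Proposition 7

For every gate $g$ and every $\phi\in\{0,\frac1D,\dots,\frac{D-1}D\}$ we compute $\lfloor g+\phi\rfloor$. For an input this is the input itself. If $g=w+\max_ig_i$, write $w+\phi=m+\phi'$ with $m\in\mathbb Z$ and $0\le\phi'<1$. Then $\lfloor g+\phi\rfloor=m+\max_i\lfloor g_i+\phi'\rfloor$. Minima are treated in the same way. ∎

### B.2 Proof of Proposition 9

The function $T_\omega$ is invariant under permuting coordinates and under translating by $\omega\Lambda$. A nonzero $z\in\Lambda$ has a coordinate that is at least $1$, so $T_\omega(x)=\min_ix_i$ when $\operatorname{osc}(x)\le\omega$. It therefore suffices to show, for a positive multiple $M$ of $\omega$, how to reduce the oscillation from $2M$ to $M$ with $O_d(1)$ gates while preserving $T_\omega$.

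Sort the coordinates with a sorting network, so that $x_1\ge\dots\ge x_d$. Replace each pair $(a,b)=(x_i,x_{d+1-i})$ with $i\le d/2$ by

$$\bigl(\min(a,b+M),\ \max(b,a-M)\bigr).$$

This either does nothing, or exchanges two coordinates and translates by a vector in $\omega\Lambda$. So $T_\omega$ is preserved. Since $a-b\le2M$, both new values lie in $[b,a]\cap[a-M,b+M]$. They are therefore within $M$ of every point of $[b,a]$. That interval contains the new values of this pair and of all coordinates between them. Hence the new oscillation is at most $M$. ∎

### B.3 Proof of Proposition 10

The vector $x-c-\rho\mathbf 1_i$ has oscillation at most $2\rho\le\omega$, and its minimum is attained at coordinate $i$. Hence

$$x_i-c_i=T_\omega(x-\alpha-\rho\mathbf 1_i)+\rho.$$

Next, let $p$ be one of the first $L+2$ primes. For each of the $p^{d-1}$ cosets of $p\Lambda$ in $\Lambda$, choose a representative $b$ with $\|b\|\le dp$, and compute

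$$\theta_b=T_{p\omega}(x-\alpha-\omega b)+\omega/2.$$

Every coordinate of $x-c$ is within $\rho$ of $\bar x$, since $c$ has coordinate sum $0$. If $z-b\in p\Lambda$, then $\min_i(x_i-c_i)$ is one of the terms in the maximum that defines $T_{p\omega}$, and so $\theta_b\ge\bar x-\rho+\omega/2$. Otherwise every term has the form $\min_i(x_i-c_i-\omega z'_i)$ with $z'\in\Lambda\setminus\{0\}$, and so $\theta_b\le\bar x+\rho-\omega/2$.

Thus $(\theta_b,\max_{b'\ne b}\theta_{b'})$ is a signal of strength $\omega/2-\rho$ for the statement $z\equiv b\pmod p$. The product of the primes is at least $2^{L+2}$, so a Boolean circuit recovers $z$ by Chinese remaindering. The primes are $O(L^2)$, and each use of Proposition 9 costs $O_d(L)$ edges. This gives the stated size. ∎

### B.4 Proof of Proposition 12

Write each integer $K\delta_j$ as a sign and a binary magnitude. Then $\delta$ is the sum of a selection from the $O_k(r\ell)$ fixed constants $\pm2^m\mu_j/K$. For each constant we compute a signal $(\theta,\theta')$ that says whether it is selected, and we process the constants in turn. For a positive constant $b$ and a negative constant $-b$, we replace the current gate $g$ by

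$$\max\bigl(g,\min(g+b,\theta)\bigr)\qquad\text{and}\qquad\min\bigl(g,\max(g-b,\theta')\bigr),$$

respectively. By (4), the distance from $\bar x$ to any of the intended partial sums is at most the strength of the signals. So each step adds its constant if it is selected, and changes nothing otherwise. ∎

## C Proofs for Section 5

### C.1 Proof of Proposition 13

We have $x\in B_\lambda(e)$ exactly when $x_{i'}\le x_i+e_{i'}-e_i+\lambda$ for all $i\ne i'$. If this holds, then $x^{e,i,i'}\ge x$ for all $i\ne i'$ and $H_e=h(x)$, so the term for $e$ equals $h(x)$. If it fails for some $i$ and $i'$, then $x^{e,i,i'}\le x$, so the term for $e$ is at most $h(x)$. The first case occurs for some $e$. ∎

### C.2 Proof of Theorem 14

We use the constants

$$u_d=\frac{d!}{K},\qquad\gamma_1=0,\qquad\gamma_d=2\gamma_{d-1}+16,\qquad C=7k2^k,\qquad\Delta=4K(C+\gamma_k+2).$$

**The recursive task.** A *call* is specified by a dimension $d\le k$, a level $j\le r$, a map $\pi:\{1,\dots,k\}\to\{1,\dots,d\}$, and a radius $N$ with

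$$u_d\mu_j\le N\le2^{k-d+1}\mu_jZ_j.\tag{5}$$

It builds a network that receives $x\in\mathbb R^d$ and signals for a *parameter* $a$, which is a vector of $k$ numerals. We put $F(x)=f(a+x\circ\pi)$, where $(x\circ\pi)_i=x_{\pi(i)}$. This is a topical function of $x$. The network must output $F(x)-F(0)$ whenever its input is *valid*, which means that:

- $\operatorname{osc}(x)\le N$;
- $x=t\mathbf 1+\sum_{m\ge j}\mu_mx^{(m)}$, with every $x^{(m)}$ in $u_d\mathbb Z^d$, and with $\operatorname{osc}(x^{(m)})\le Z_m$ for $m>j$;
- the signals have strength at least $\gamma_dN$;
- the digits of $a$ at level $m$ are bounded in absolute value by $7(k-d)2^kZ_m$ for $m\ge j$, and by $7(k-d+1)2^kZ_m$ for $m<j$.

Nothing is required on other inputs. The theorem follows from the call with $d=k$, $j=1$, $N=\rho_0=\sum_m\mu_mZ_m$, the identity map, and $a=0$. We supply the constant signals for $a$ by the gates $x_1\pm(\gamma_k+1)N$, and we add $f(0)$ to the output.

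We use induction on $d$ and, for fixed $d$, downward induction on $j$. If $d=1$, then the output is $x_1$. So let $d\ge2$, and assume that the input is valid.

Let $\lambda_0=u_{d-1}\mu_j$, which is less than $N$. The *scales* are $\lambda_0,2\lambda_0,4\lambda_0,\dots$, up to the first one that is at least $N$. Every scale is less than $2N$, and there are $O_k(\ell)$ of them. A *colour* at scale $\lambda$ is a coset of $\gamma_d\lambda\Lambda$ in $\lambda\Lambda$, and we name it by a representative $\alpha$ of norm $O_k(\lambda)$. For each scale and colour we build a gate $G_{\lambda,\alpha}$ such that

$$G_{\lambda,\alpha}=F(x)-F(c)\quad\text{whenever } c\text{ has colour }\alpha\text{ and }x\in B_\lambda(c).\tag{6}$$

At the last scale we have $x\in B_\lambda(0)$, so $G_{\lambda,0}$ is the required output. Any centre in (6) satisfies $\|c\|\le\operatorname{osc}(c)\le N+\lambda\le3N$. Therefore Proposition 10 is always applied below with $L=O_k(\ell)$.

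**The first scale.** Let $c_0$ be the vector $\mu_jx^{(j)}$ with its mean subtracted from every coordinate. Since $x^{(j)}\in u_d\mathbb Z^d$ and $u_d=du_{d-1}$, we have $c_0\in\lambda_0\Lambda$. We also have $x\in B_{\rho_j}(c_0)$. The choice of $\Delta$ gives

$$\lambda_0/2\ge\mu_j/(2K)\ge(\gamma_k+2)\rho_j.$$

Distinct points of $\lambda_0\Lambda$ differ by a vector of oscillation at least $2\lambda_0$. So $c_0$ is the only centre $c$ with $x\in B_{\lambda_0}(c)$, and one gate that computes $F(x)-F(c_0)$ serves all colours.

Proposition 10, with $\alpha=0$, $\omega=\lambda_0$ and $\rho=\rho_j$, gives $x-c_0$ and signals for $c_0$ of strength at least $\gamma_d\rho_j$. If $j=r$, then $x-c_0$ is a multiple of $\mathbf 1$, and its first coordinate is $F(x)-F(c_0)$.

If $j<r$, we make one call with dimension $d$, level $j+1$, map $\pi$ and radius $\rho_j$. This radius satisfies (5), because $\mu_{j+1}\le\rho_j\le2\mu_{j+1}Z_{j+1}$. We pass it the input $x-c_0$, which has mean $\bar x$, and the parameter $a+c_0\circ\pi$. The signals for $a$ are strong enough because $N\ge\rho_j$. The parameter has changed only at level $j$, by at most $3N/\mu_j\le3\cdot2^kZ_j$. So the input is valid, and the call returns $F(x)-F(c_0)$.

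**Doubling the scale.** Let $\lambda>\lambda_0$ be a scale and let $\alpha$ be a colour. Suppose that $x\in B_\lambda(c)$, where $c$ has colour $\alpha$. Proposition 10, with $\omega=\gamma_d\lambda$ and $\rho=\lambda$, gives $\xi=x-c$ and signals for $c$ of strength

$$\Gamma=(\gamma_{d-1}+7)\lambda.$$

The signals for $a$ have strength at least $\gamma_d\lambda/2\ge\Gamma$.

Let $y\in\lambda_0\mathbb Z^d$ be any fixed vector with $\|y\|\le2\lambda$. The vector $a+(c+y)\circ\pi$ differs from $a$ only at level $j$, by at most $7N/\mu_j\le7\cdot2^kZ_j$. In particular it has height $C$. By simulating the given circuit we obtain signals of strength $\Gamma$ for this vector, and for a numeral of height $2C+2$ that stands for

$$\delta(y)=F(c+y)-F(c).$$

By (2) we have $|\delta(y)|\le2\lambda$. Since $\Gamma\ge7\lambda$, Proposition 12 lets us add $\delta(y)$ to any gate that is within $\lambda$ of $\bar x$.

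We will apply Proposition 13 at the point $\xi$, with radius $\lambda/2$, to the function $h(\xi)=F(c+\xi)-F(c)$ and the set

$$\mathcal E=\{e\in\tfrac\lambda2\Lambda:\operatorname{osc}(e)\le3\lambda/2\}.$$

This set has $O_k(1)$ elements. To see that its blocks cover $\xi$, take a point $e$ of $\frac\lambda2\Lambda$ nearest to $\xi$ in Euclidean distance. If two coordinates of $\xi-e$ differed by more than $\lambda/2$, then transferring $\lambda/2$ between these coordinates of $e$ would give a nearer point. So $\xi\in B_{\lambda/2}(e)$, and $e\in\mathcal E$ because $\operatorname{osc}(\xi)\le\lambda$. It remains to compute the two kinds of terms.

*Block terms.* The colour of $c+e$ at scale $\lambda/2$ is that of $\alpha+e$, so it does not depend on which centre $c$ of colour $\alpha$ we have. Let $H_e$ be the result of adding $\delta(e)$ to $G_{\lambda/2,\alpha+e}$ by Proposition 12. If $\xi\in B_{\lambda/2}(e)$, then this gate equals $F(x)-F(c+e)$ by (6), and by (2) it is within $\lambda/2$ of $\bar x$. So the addition succeeds and $H_e=h(\xi)$.

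*Wall terms.* Fix $e\in\mathcal E$ and $i\ne i'$. Put $y=(e_{i'}-e_i+\lambda/2)\mathbf 1_{i'}$, so that $y\in\lambda_0\mathbb Z^d$ and $\|y\|\le2\lambda$. Let $\eta$ be $\xi$ with coordinate $i'$ deleted. Let $\kappa$ send $i'$ to $i$ and fix the other indices, followed by the renumbering of those indices as $1,\dots,d-1$. Then $\xi^{e,i,i'}=y+\eta\circ\kappa$. With $a'=a+(c+y)\circ\pi$ we get

$$h(\xi^{e,i,i'})=\bigl[f(a'+\eta\circ\kappa\circ\pi)-f(a')\bigr]+\delta(y).$$

We compute the bracket by a call with dimension $d-1$, level $j$, map $\kappa\circ\pi$ and radius $\lambda$. This radius satisfies (5), since $\lambda_0\le\lambda<2N$. We check that the input $(\eta,a')$ is valid:

- We have $\operatorname{osc}(\eta)\le\lambda$.
- Subtracting $c$ changes only level $j$ of $x$, by a vector in $u_{d-1}\mathbb Z^d$.
- Since $|\bar\eta-\bar x|\le\lambda$, the signals for $a'$ have strength at least $\Gamma-\lambda\ge\gamma_{d-1}\lambda$ relative to $\bar\eta$.
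- The change in the digits of the parameter was bounded above.

By (2), the bracket lies between the least and greatest coordinates of $\eta$, and so it is within $\lambda$ of $\bar x$. We can therefore add $\delta(y)$ to it.

Proposition 13 now gives a gate equal to $h(\xi)=F(x)-F(c)$, which proves (6).

**Size.** Apart from its recursive calls, a call uses $O_k(\ell)$ copies of the given circuit, of circuits for arithmetic on digits, and of the networks of Propositions 10 and 12. These have $O_k(1)\,s\,(r\ell)^{O(k)}$ edges in total. It makes at most one call with the same dimension, which is at the next level, and $O_k(\ell)$ calls with dimension $d-1$. If $M_d$ bounds the total number of calls generated by a call of dimension $d$, then we may take

$$M_d=r\bigl(1+O_k(\ell)M_{d-1}\bigr),\qquad M_1=1.$$

So there are $O_k((r\ell)^k)$ calls, and the size bound follows. All weights used lie in $\frac1{2K}\mathbb Z$, and for fixed $k$ every step of the construction takes polynomial time. ∎

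### C.3 Proof of Theorem 15

Extend $f$ to $\mathbb R^k$ by $\tilde f(x)=\int_0^1f(\lfloor x+t\mathbf 1\rfloor)\,dt$. This function is monotone and agrees with $f$ on $\mathbb Z^k$. The integrand increases by $1$ when $t$ does, so $\tilde f$ is topical. For $a\in\frac1K\mathbb Z^k$ we have

$$\tilde f(a)=\frac1K\sum_{m=0}^{K-1}f\bigl(\lfloor a+\tfrac mK\mathbf 1\rfloor\bigr),\qquad|\tilde f(a)|\le\|a\|.$$

So $K$ copies of the given circuit, with some arithmetic, meet the hypothesis of Theorem 14 for $r=1$, $\mu_1=1$ and $Z_1=N$. Apply that theorem, and then Proposition 7. ∎

## D Proofs for Section 6

### D.1 Proof of Proposition 16

Let $\varepsilon=1/(96n\Delta)$ and $Q=2^{n^2}\varepsilon^{-n}$. Start with the remainder $u=w$, and repeat the following step while $M=\|u\|$ exceeds $Q^2/\varepsilon$. Apply Theorem 3 to $u/M$ to get $p$ and $q\le Q$. Output the term $\mu p$, where $\mu=\lceil M/q\rceil$, and replace $u$ by $u'=u-\mu p$. When the loop ends, output the remainder as a last term with $\mu=1$, unless it is zero.

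In each step we have $\|p\|=q$ and $q\le\varepsilon M/q$. Therefore

$$\|u'\|\le\varepsilon M/q+q\le2\varepsilon\mu,\qquad\mu\|p\|\le M+q\le2M.$$

If $|u_i|=M$, then $p_i=qu_i/M$ and $|u'_i|\le Q$. If $|u_i|\le Q$, then $|qu_i/M|<\varepsilon$, so $p_i=0$ and $u'_i=u_i$. Each step thus increases the number of coordinates bounded by $Q$, which gives $r\le n+1$. Every output vector has norm at most $Q^2/\varepsilon$, which gives the bound on $\ell$.

The two displayed inequalities give $\mu_{j+1}\|p^{(j+1)}\|\le4\varepsilon\mu_j$, and this also holds for the last term. Since $\|p^{(j)}\|\ge1$, summing a geometric series gives $\rho_j\le12n\cdot8\varepsilon\mu_j=\mu_j/\Delta$. ∎

### D.2 Proof of Theorem 17

First let the gadget be proper, and put $R=\sum_{u\in W}|w(u)|$. We may assume $R\ge1$, by adding a vertex of weight $1$ with one edge to an exit. By Proposition 6, it suffices to build a network for $f=f_v$ for each entry $v$ separately. Take $C$ and $\Delta$ from Theorem 14, and apply Proposition 16 to $w$. For every set $P\subseteq W$, the digits $\sum_{u\in P}p^{(j)}_u$ form a numeral of height $1$ for $w(P)$.

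**A Boolean circuit.** Let $M=2\Delta\max_jZ_j$ and $\hat\mu_j=M^{r-j}$. With the same $Z_j$, this is another number system with gap $\Delta$. Its numbers have $O_k(n^3)$ bits. Let $\hat f$ be the exit function of $v$ for the weights $\hat w=\sum_j\hat\mu_jp^{(j)}$.

By (4), a numeral of height $2C+2$ has the same sign in both systems. So every simple cycle has the same sign under $w$ and $\hat w$, and both players have the same safe strategies as before. Let $a$ be a vector of numerals of height $C$, and let $\hat a$ be its value in the new system. Each term $w(P)+a_i$ in (3) is a numeral of height $C+1$, and any two terms compare in the same way in both systems. Hence one numeral of height $C+1$ stands for $f(a)$ in the old system and for $\hat f(\hat a)$ in the new one.

We compute $\hat f(\hat a)$ by Proposition 6(c). The digits after position $j$ contribute at most $(C+1)\hat\mu_j/\Delta\le\hat\mu_j/(4K)$, so we can read off the digits one at a time by rounding. This gives a Boolean circuit of size $O_k(1)n^{O(1)}$. Theorem 14 turns it into a network $g$ of size $O_k(1)n^{O(k)}$.

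**Inputs of bounded oscillation.** We claim that $g(x)=f(x)$ whenever $\operatorname{osc}(x)\le5R$. Let

$$A=\{-w(P):P\subseteq W\}\cup\{-6R,6R\}.$$

Each element of $A$ is an integer combination of the weights, with coefficients whose absolute values sum to at most $6n$. So it has integer digits bounded by $Z_j/2$, and Theorem 14 gives $g=f$ on $A^k$.

Both functions are topical, so we may assume $f(x)=0$. By (3) some coordinate of $x$ lies in $[-R,R]$, and hence $\|x\|\le6R$. Round each coordinate of $x$ down to $A$ to get $x^-$, and up to $A$ to get $x^+$. Rounding down preserves every true inequality $w(P)+x_i\ge0$, and rounding up preserves every true inequality $w(P)+x_i\le0$. Therefore

$$0\le f(x^-)=g(x^-)\le g(x)\le g(x^+)=f(x^+)\le0,$$

which proves the claim.

**Arbitrary inputs.** Write (3) as $f(x)=\min_\tau\max_{i\in S_\tau}(x_i+c_{\tau,i})$, where $S_\tau$ is the nonempty set of exits reachable from $v$ under $\tau$, and $|c_{\tau,i}|\le R$. Let $\mathcal S$ be the family of sets of exits that contain some $S_\tau$. For a nonempty set $S$, put $m_S=\max_{i\in S}x_i$ and

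$$y^S_i=\begin{cases}\max(x_i,\ m_S-2R)&\text{if }i\in S,\\ m_S+3R&\text{otherwise.}\end{cases}$$

We claim that $f(x)=\min_{S\in\mathcal S}f(y^S)$. At $y^S$, a strategy with $S_\tau\subseteq S$ contributes at most $m_S+R$, and any other strategy contributes at least $m_S+2R$. So for $S\in\mathcal S$ the minimum is attained by a strategy of the first kind. Since $y^S\ge x$ on $S$, we get $f(y^S)\ge f(x)$.

Conversely, let $\tau$ be optimal at $x$ and let $S=S_\tau$. A coordinate that is raised to $m_S-2R$ contributes at most $m_S-R$, and the largest coordinate in $S$ already contributes at least that much. So $\tau$ has the same value at $y^S$ as at $x$, and $f(y^S)\le f(x)$.

Each $y^S$ is computed by $O_k(1)$ gates and has oscillation at most $5R$. Hence at most $2^k$ copies of $g$ compute $f$ everywhere. The family $\mathcal S$ can be found by Proposition 6(c), since for $x=0$ we have $S\in\mathcal S$ exactly when $f(y^S)\le R$. Proposition 7 then makes the weights integers.

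**Arbitrary gadgets.** Let $D^+$ be Max's winning set when all exits are made winning for Min. Let $D^-$ be Min's winning set when all exits are made winning for Max. The corresponding winning strategies avoid the exits, so these sets are won by the same players in every context.

Add two vertices, of weights $1$ and $0$, each with a self-loop as its only edge. Replace the edges out of each vertex of $D^+$ by one edge to the first, and do the same for $D^-$ and the second. In any context, a winning strategy stays in its owner's winning set, and so it can meet only its owner's loop. Hence no winner changes.

Now regard the two new vertices as exits. No cycle passes through $D^+\cup D^-$. Min's positional winning strategy in the first auxiliary game closes only cycles of weight at most $0$ outside $D^+$. Max's positional winning strategy in the second closes only positive cycles outside $D^-$. So the new gadget is proper and has $k+2$ exits, and the first part applies. ∎

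## E Proofs for Section 7

### E.1 Proof of Theorem 18

Let $R$ bound the total absolute weight of each gadget. If the gadgets are not equivalent, then two matched exit functions differ at an integer point. After translating, and exchanging the gadgets if necessary, we have $f(x)\le0<f'(x)$. By (3), these inequalities still hold when each coordinate of $x$ is clipped to $[-R-1,R+1]$. The clipped point is a short witness, which can be checked by Proposition 6(c). So the problem is in coNP.

For hardness, let $\varphi$ be a Boolean circuit whose input is an integer $0\le t<2^L$, where $L\ge1$. Let $g_0(x_1,x_2)=\lfloor(x_1+x_2)/2\rfloor$. Let $g_\varphi(x)=g_0(x)+1$ if $x_1-x_2=2t+1$ for some $t$ accepted by $\varphi$, and let $g_\varphi(x)=g_0(x)$ otherwise. The value $g_\varphi(x)$ always lies between the floor and the ceiling of $(x_1+x_2)/2$, so raising a coordinate by $1$ cannot decrease it. Both functions are therefore topical, and both vanish at $0$. Theorem 15 gives, in polynomial time, networks that compute them for $|x_1-x_2|\le N=2^{L+1}$.

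In front of each exit $i$, place a Min vertex $y_i$ of weight $1$, with a self-loop and an edge to the exit. Its exit function is $x_i+1$. Feed both networks with the pair

$$\bigl(\min(y_1,y_2+N),\ \min(y_2,y_1+N)\bigr).$$

This pair always has oscillation at most $N$, and it equals $(y_1,y_2)$ when $|y_1-y_2|\le N$. Finally, add a Min vertex $v$ of weight $0$ with edges to the outputs of the two networks.

The only cycles are the two positive self-loops. So the gadget is a proper snare, and its only outgoing edges are the escapes at $y_1$ and $y_2$. Since $g_0\le g_\varphi$, the vertex $v$ computes $g_0$ of the pair above. If we delete its edge to the network for $g_0$, then it computes $g_\varphi$ of that pair, and no other exit function changes. By Proposition 6(b), the two gadgets are equivalent exactly when $\varphi$ is unsatisfiable. ∎
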